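\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}

\newcommand{\dt}{\partial_t}
\newcommand{\dx}{\partial_x}
\newcommand{\dxx}{\partial_{xx}}
\newcommand{\tld}[1]{\widetilde{#1}}
\newcommand{\uo}{u_{obs}}

\begin{document}

\title{The Back and Forth Nudging algorithm on one-dimensional transport
equations: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent English:\\
We give short proofs of the theorems of Auroux and Nodet on one step of back
and forth nudging, for one-dimensional transport equations with exact
observations. In the linear viscous equation, a gain that depends only on time
is removed by an integrating factor. If a non-zero gain depends only on space
and vanishes on an interval, the maximum principle and analyticity in time show
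that the viscous step, linear or Burgers, has no solution when the initial
error is non-negative and non-zero. For the viscous Burgers equation with a
non-zero gain depending only on time, for instance a constant, a relation
between two Fourier modes shows that there is no solution for zero observations
and the initial state $\sin(n\pi x)$ with $n$ large, nor for nearby data. The
inviscid results, in the absence of shocks, are included for completeness.

\medskip
\noindent French:\\
Nous donnons des preuves courtes des th\'eor\`emes d'Auroux et Nodet sur une
\'etape du nudging direct et r\'etrograde, en dimension un et avec des
observations exactes. Dans le cas lin\'eaire visqueux, un gain ne d\'ependant
que du temps s'\'elimine par un facteur int\'egrant. Si un gain non nul ne
d\'epend que de l'espace et s'annule sur un intervalle, l'\'etape visqueuse n'a
pas de solution pour une erreur initiale positive non nulle. Pour l'\'equation
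de Burgers visqueuse et un gain non nul ne d\'ependant que du temps, il n'y a
pas de solution pour des observations nulles et l'\'etat initial $\sin(n\pi x)$,
$n$ grand, ni pour des donn\'ees voisines. Le cas non visqueux sans choc est
rappel\'e.
\end{abstract}

\section{Introduction and main results}

In data assimilation, the state of a system is estimated from a model and from
measurements. Nudging \cite{HA} does this by relaxing the model towards the
measurements. The Back and Forth Nudging (BFN) algorithm of Auroux and Blum
\cite{AB1,AB2} follows each nudged forward run by a nudged backward run, which
returns a new initial state. When the model is diffusive, it is not clear that
the backward run exists.

Auroux and Nodet \cite{AN} studied this question for transport equations, with
observations available everywhere, during a time window, or on a subinterval.
We follow the numbering of their preprint. There, the linear viscous case is
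treated by Duhamel's formula, and non-existence for a localized gain is inferred
from the fact that the gain does not commute with the evolution operator.
According to the account in \cite{FTV}, the journal version proves this
non-existence for a constant transport speed. For Burgers' equation, they take
a constant gain and zero observations, expand both runs in powers of the
amplitude, and find by a Fourier computation that the quadratic term cannot
always be solved for. This presupposes that the backward run has such an
expansion. Recently, Farhat, Titi and Victor \cite{FTV} exhibited a different
limitation of BFN: distinct solutions can have the same sparse observations.

The purpose of this paper is to prove the results of \cite{AN} by shorter
arguments, which need no expansion of the backward run in the amplitude. For a
localized gain, we continue both runs \emph{beyond} the final time. The maximum
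principle then separates them everywhere, while analyticity in time keeps them
equal where the gain vanishes. For Burgers' equation with a constant gain, we
show that, for highly oscillating data, the final state remembers the gain in
the ratio of its second Fourier mode to the square of the first. The two runs
have gains of opposite signs, so they cannot end at the same state.

The idea that the obstruction for Burgers' equation is quadratic is due to
\cite{AN}, where a unique continuation property is also invoked for localized
gains. Our lemma \ref{lem} is an elementary non-autonomous instance of the
large time expansions of Foias and Saut \cite{FS}. Its first step, a bound
independent of the data, is classical for Burgers' equation; see
\cite[\S 3.4]{Sh} for its use in control theory. Solutions with a short spatial
period were used against nudging, for another purpose, in \cite{TV}.

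In section \ref{sec:lin}, we study the linear viscous step on $(0,1)$, with
homogeneous Dirichlet conditions:
\begin{equation}\label{eq:lin}
\begin{array}{lll}
(F)& \dt u-\nu\dxx u+a(x)\dx u=-K(u-\uo), & u(0)=u_0,\\[2pt]
(B)& \dt\tld u-\nu\dxx\tld u+a(x)\dx\tld u=K'(\tld u-\uo), & \tld u(T)=u(T).
\end{array}
\end{equation}
The following conventions are used throughout.
\begin{itemize}
\item $T,\nu,\kappa$ are positive constants and $a\in W^{1,\infty}$. The gain
$K\ge0$ is bounded and measurable, and $K'=\kappa K$.
\item $\uo$ solves $(F)$ with $K=0$ and initial value $\uo^0$. The errors are
$w=u-\uo$ and $\tld w=\tld u-\uo$, and $\|\cdot\|$ is the $L^2$ norm in space.
\item Viscous solutions belong to $H^1(J;L^2)\cap L^2(J;H^2\cap H^1_0)$ for every
compact interval $J\subset(0,T]$. Nothing is required of $\tld u$ as $t\to0$, so
the non-existence statements also rule out singular values of $\tld u(0)$.
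\end{itemize}

\begin{thrm}\label{th:lin}
Consider (\ref{eq:lin}) with $u_0,\uo^0\in L^2(0,1)$.
\begin{enumerate}
\item If $K=K(t)$, there is exactly one solution, and
\begin{equation}\label{eq:factor}
\tld w(t)=\exp\Big(-\int_t^T(K+K')\,ds\Big)\,w(t),\qquad 0\le t\le T.
\end{equation}
Thus $\tld w(t)=e^{-(K+K')(T-t)}w(t)$ for a constant gain, and
$\tld w(0)=e^{-(K+K')(t_2-t_1)}w(0)$ for the gain $K\mathbf 1_{[t_1,t_2]}(t)$.
\item Let $K=K(x)\not\equiv0$ vanish on a non-empty open interval, as it does when
its support lies in a proper closed subinterval of $[0,1]$. If $w(0)\ge0$ and
$w(0)\not\equiv0$, there is no solution. For each $\uo$, the states $u_0$ that
admit a solution form a proper affine subspace, whose complement is dense.
\end{enumerate}
\end{thrm}

In section \ref{sec:bg}, we turn to the viscous Burgers step, with the same
boundary conditions:
\begin{equation}\label{eq:bg}
\begin{array}{lll}
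(F)& \dt u-\nu\dxx u+u\dx u=-K(u-\uo), & u(0)=u_0,\\[2pt]
(B)& \dt\tld u-\nu\dxx\tld u+\tld u\dx\tld u=K'(\tld u-\uo), & \tld u(T)=u(T).
\end{array}
\end{equation}
Theorem 2 of \cite{AN} states that this step is ill-posed even for a constant
gain, in the sense that a solution does not exist for all data. We prove this
for each of the three kinds of observation domain.

\begin{thrm}\label{th:bg}
Consider (\ref{eq:bg}) with $u_0,\uo^0\in H^1_0(0,1)$ and $K\not\equiv0$.
\begin{enumerate}
\item Let $K=K(t)$, for instance a constant. There is $n_0=n_0(\nu,T,K,\kappa)$
such that no solution exists for
\[
\uo=0,\qquad u_0(x)=\varepsilon\sin(n\pi x),\qquad
n\ge n_0,\quad e^{-n}\le\varepsilon\le1,
\]
where $n$ is an integer.
\item Let $K=K(x)$ vanish on a non-empty open interval. For any $\uo$, no solution
exists if $w(0)\ge0$ and $w(0)\not\equiv0$.
\end{enumerate}
In both cases, the pairs $(u_0,\uo^0)$ without a solution form a non-empty open
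subset of $H^1_0\times H^1_0$.
\end{thrm}

The choice $\uo=0$ in the first point is also the one made in \cite{AN}. By
openness, the failure persists for non-zero observations and non-symmetric data
near these examples. It disappears with the gain:

\begin{prpstn}\label{pr:zero}
If $K\equiv0$ and $u_0\in H^1_0$, then (\ref{eq:bg}) has exactly one solution. It
satisfies $\tld u=u$ and depends continuously on $u_0$.
\end{prpstn}

Section \ref{sec:inv} deals with $\nu=0$ and periodic boundary conditions. The
arguments there are those of \cite{AN}, written once for a general gain.

\begin{thrm}\label{th:invlin}
Consider (\ref{eq:lin}) on the torus, with $\nu=0$ and $L^2$ data. Let
$\partial_s\psi=a(\psi)$, $\psi(0,x)=x$. Then, for every $t\in[0,T]$ and almost
every $x$,
\[
\tld w(t,\psi(t,x))=w(t,\psi(t,x))
\exp\Big(-\int_t^T(K+K')(s,\psi(s,x))\,ds\Big).
\]
In particular, (\ref{eq:factor}) holds if $K=K(t)$.
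\end{thrm}

\begin{thrm}\label{th:invbg}
Consider (\ref{eq:bg}) on the torus with $\nu=0$. Assume that $u,\tld u,\uo$ are
Lipschitz up to time $T$ (no shock), and that $|\dx\uo|\le M$.
\begin{enumerate}
\item If $K=K(t)$, then for $0\le t\le T$,
\[
\|\tld w(t)\|\le\exp\Big(M(T-t)-\int_t^T(K+K')\,ds\Big)\|w(t)\|.
\]
\item Let $\partial_s\psi=u(s,\psi)$, $\psi(0,x)=x$, be the characteristics of the
nudged solution. For any gain and almost every $x$,
\[
w(T,\psi(T,x))=w(0,x)\exp\Big(-\int_0^T(K+\dx\uo)(s,\psi(s,x))\,ds\Big).
\]
\end{enumerate}
\end{thrm}

We conclude in section \ref{sec:concl}.

\section{The linear transport equation with viscosity}\label{sec:lin}

Besides the well-posedness of the forward problems, this section and the next
use three textbook properties of parabolic equations.

\medskip\noindent
\textbf{(M) Maximum principle} \cite{Ar}. Let
$\dt z-\nu\dxx z+\dx(bz)+cz=f\ge0$ for $t>t_0$, with $b,c,f$ bounded. If $z\ge0$
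at time $t_0$ and at both ends of the space interval, then $z\ge0$. If moreover
$z(t_0)\not\equiv0$, or $f\not\equiv0$ between the times $t_0$ and $t$, then
$z(t,\cdot)>0$ in the interior.

\medskip\noindent
\textbf{(A) Analyticity in time} \cite{HM}, \cite[\S 3.4]{He}. Let
$P:(H^1_0)^m\to(L^2)^m$ be a continuous polynomial map. A solution of
$\dt U-\nu\dxx U=P(U)$ on an open time interval is an analytic function of $t$
with values in $(H^1_0)^m$.

\medskip\noindent
\textbf{(U) Backward uniqueness} \cite{BT}. Let $z$ satisfy Dirichlet or periodic
conditions, and $\|\dt z-\nu\dxx z\|\le C\|z\|_{H^1}$ on $[t_0,T]$. If $z(T)=0$,
then $z\equiv0$.

\medskip
Property (U) applies to the difference of two solutions of any one of our viscous
equations, since solutions are bounded in $H^1$ on $[t_0,T]$ for $t_0>0$.

We now prove theorem \ref{th:lin}. The errors satisfy $\tld w(T)=w(T)$ and
\begin{equation}\label{eq:err}
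\dt w-\nu\dxx w+a\dx w=-Kw,\qquad
\dt\tld w-\nu\dxx\tld w+a\dx\tld w=K'\tld w.
\end{equation}

\subsection{Case 1: $K$ constant, or $K(t)$}

The exponential in (\ref{eq:factor}) does not depend on $x$, has logarithmic
derivative $K+K'$, and equals $1$ at $t=T$. Hence the right-hand side of
(\ref{eq:factor}) solves the backward problem. By (U), it is the only solution.

\subsection{Case 2: $K(x)$}\label{sec:loc}

Let $K$ vanish on the open interval $I$, let $w(0)\ge0$ be non-zero, and suppose
that $\tld w$ exists. Continue $w$ and $\tld w$ beyond $T$ by solving
(\ref{eq:err}) forward. The difference $z=\tld w-w$ satisfies
\begin{equation}\label{eq:z}
\dt z-\nu\dxx z+a\dx z-K'z=(K+K')w,\qquad z(T)=0.
\end{equation}
Since $a\dx z=\dx(az)-a'z$, property (M) applies. It gives first $w>0$ for $t>0$,
and then
\begin{equation}\label{eq:pos}
z(t,x)>0\qquad\text{for } t>T,\ 0<x<1.
\end{equation}
On the other hand, $z$ is analytic in $t$ near $T$, by (A). On $I$, equation
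(\ref{eq:z}) reads $\dt z=\nu\dxx z-a\dx z$, so the derivatives $z_k=\dt^kz(T)$
satisfy
\[
z_0=0,\qquad z_{k+1}=\nu\dxx z_k-a\dx z_k\quad\text{in }\mathcal D'(I).
\]
They all vanish on $I$. Hence $z=0$ on $I$ for $t$ near $T$, which contradicts
(\ref{eq:pos}).

Finally, the errors $w(0)$ that admit a solution form a linear subspace. It does
not contain $\sin(\pi x)$, so it is proper and its complement is dense.

\section{Burgers' equation with viscosity}\label{sec:bg}

\subsection{Proof of theorem \ref{th:bg}: $K$ constant, or $K(t)$}

An integrating factor will move the gain into the coefficient of the nonlinear
term. We therefore begin with the equation
\begin{equation}\label{eq:V}
\partial_sV-\partial_{yy}V+g(s)V\partial_yV=0,\qquad V(s,0)=V(s,\pi)=0,
\end{equation}
on $(0,L]\times(0,\pi)$, where $1/\Gamma\le g\le\Gamma$. Write
$V=\sum_{k\ge1}V_k(s)\sin ky$. Testing against $V$, with Poincar\'e's inequality,
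and against $\sin ky$, we get
\begin{equation}\label{eq:modes}
e^s\|V(s)\|\ \text{is non-increasing},\qquad
V_k'+k^2V_k=\frac{kg}{\pi}\int_0^\pi V^2\cos ky\,dy.
\end{equation}

\begin{lmm}\label{lem}
If $L\ge1$, every solution of (\ref{eq:V}) satisfies
\[
V_2(L)=-\frac12V_1(L)^2\int_1^Le^{-2(L-s)}g(s)\,ds+O(e^{-3L}),
\]
with a constant that depends only on $\Gamma$.
\end{lmm}

\noindent\emph{Proof.} Put $G(s)=\int_{1/2}^sg$. The functions $(y+1)/G(s)$ and
$(y-\pi-1)/G(s)$ solve the differential equation in (\ref{eq:V}). The first is
positive, the second is negative, and they tend uniformly to $+\infty$ and
$-\infty$ as $s\downarrow1/2$. By (M), applied to the differences, $V$ lies
between them. So $|V(1,\cdot)|\le2\Gamma(\pi+1)$, whatever the solution.

For $1\le s\le L$, (\ref{eq:modes}) now gives $\|V(s)\|=O(e^{-s})$ and
$V_k'+k^2V_k=O(ke^{-2s})$. We integrate the latter from $1$ to $s$ if $k\ge2$, and
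from $s$ to $L$ if $k=1$. With $\alpha=e^LV_1(L)=O(1)$, we obtain
\[
|V_k(s)|\le Ce^{-2s}\Big(|V_k(1)|+\frac1k\Big)\quad(k\ge2),\qquad
V_1(s)=\alpha e^{-s}+O(e^{-2s}).
\]
By Parseval's identity, $V=\alpha e^{-s}\sin y+O(e^{-2s})$ in $L^2$. Insert this in
(\ref{eq:modes}) with $k=2$. As $\int_0^\pi\sin^2y\cos2y\,dy=-\pi/4$,
\[
V_2'+4V_2=-\tfrac12\,g\,\alpha^2e^{-2s}+O(e^{-3s}).
\]
Multiplying by $e^{-4(L-s)}$ and integrating over $[1,L]$ proves the lemma.
\hfill$\square$

\medskip
Now take the data of the first point of theorem \ref{th:bg}, and suppose that
$\tld u$ exists. By (U), $\tld u=u$ on any final interval on which $K$ vanishes.
After decreasing $T$, we may thus assume that $\int_t^TK>0$ for all $t<T$. Set
\[
g_+(t)=e^{\int_t^TK},\qquad g_-(t)=e^{-\int_t^TK'},\qquad
v^+=u/g_+,\qquad v^-=\tld u/g_-.
\]
Then $v^+(T)=v^-(T)$ and
$\dt v^\pm-\nu\dxx v^\pm+g_\pm v^\pm\dx v^\pm=0$.

The odd $2$-periodic extensions of $v^\pm$ solve the same equations, which are
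invariant under translations in $x$. Since $v^+(0)$ has period $2/n$, so has
$v^+$, by forward uniqueness. Since $v^-(T)=v^+(T)$, so has $v^-$, by (U). Being
odd, both functions therefore vanish at $x=0$ and $x=1/n$. With $N=n\pi$, the
rescaling
\[
s=\nu N^2t,\qquad y=Nx,\qquad V^\pm=\frac{v^\pm}{\nu N},\qquad L=\nu N^2T
\]
gives two solutions of (\ref{eq:V}) with $V^+(L)=V^-(L)$. Their coefficients are
$g_\pm(sT/L)$, so $\Gamma$ does not depend on $n$. In what follows $n$ is large,
and no constant depends on $n$ or $\varepsilon$.

Apply lemma \ref{lem} to both solutions and subtract:
\[
V_1^+(L)^2\int_1^Le^{-2(L-s)}(g_+-g_-)(sT/L)\,ds=O(e^{-3L}).
\]
The integrand is non-negative, and $g_+-g_-\ge g_+(3T/4)-1>0$ on $[0,3T/4]$.
Keeping only $s\in[3L/4-1,3L/4]$, we see that the integral is at least
$c\,e^{-L/2}$ with $c>0$. Hence
\begin{equation}\label{eq:small}
e^LV_1^+(L)=O(e^{-L/4}).
\end{equation}
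But $V^+(0)=\delta\sin y$, where $\delta=\varepsilon/(\nu Ng_+(0))\le1/\Gamma$. By
(\ref{eq:modes}), $\|V^+(s)\|^2\le\frac\pi2\delta^2e^{-2s}$, and then
$|(e^sV_1^+)'|\le\frac\Gamma2\delta^2e^{-s}$. Thus
$e^LV_1^+(L)\ge\delta-\Gamma\delta^2/2\ge\delta/2$. Together with
(\ref{eq:small}), this gives
\[
\varepsilon\le Cn\,e^{-\nu\pi^2n^2T/4},
\]
which contradicts $\varepsilon\ge e^{-n}$ for large $n$.

\subsection{Proof of theorem \ref{th:bg}: $K(x)$}

The argument of section \ref{sec:loc} carries over. Suppose that $\tld u$ exists,
and continue $u,\tld u,\uo$ beyond $T$. Put $z=\tld u-u$, $b=(u+\tld u)/2$ and
$b_0=(u+\uo)/2$. Then
\begin{align*}
\dt w-\nu\dxx w+\dx(b_0w)+Kw&=0,\\
\dt z-\nu\dxx z+\dx(bz)-K'z&=(K+K')w,\qquad z(T)=0.
\end{align*}
By (M), $w>0$ for $t>0$ and $z>0$ for $t>T$. By (A), applied to the triple
$(u,\tld u,\uo)$, the functions $z$ and $b$ are analytic in $t$ near $T$. On an
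open interval $I$ where $K=0$, we have $\dt z=\nu\dxx z-\dx(bz)$. Leibniz's rule and
induction show that every $\dt^kz(T)$ vanishes on $I$. So $z=0$ on $I$ for $t$
near $T$, a contradiction.

\subsection{Proof of theorem \ref{th:bg}: openness}

Take a convergent sequence of data in $H^1_0\times H^1_0$, each admitting a
solution. The observations are bounded by a common constant $R$. Choose $C>1$ with
$C(C-1)\ge\|K'\|_\infty(CT+RT^2)$. For any $t_0>0$, the functions $C(x+1)/(t-t_0)$
and $C(x-2)/(t-t_0)$ are then a supersolution and a subsolution of
(\ref{eq:bg}-$B$) on $(t_0,T]$. As in lemma \ref{lem}, comparison gives
$|\tld u|\le2C/t$ along the whole sequence.

The energy estimate then bounds $\dx\tld u$, hence $\dt\tld u-\nu\dxx\tld u$, in
$L^2(J;L^2)$ for every compact $J\subset(0,T]$. By the regularity of the heat
equation, $\tld u$ is bounded in $H^1(J;L^2)\cap L^2(J;H^2)$ for every such $J$. A
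subsequence converges weakly in these spaces, and uniformly on each
$J\times[0,1]$. Since $u(T)$ and $\uo$ depend continuously on the data, its limit
solves (\ref{eq:bg}-$B$) for the limit data. The set of data that admit a
solution is therefore closed.

\subsection{The case without nudging}

If $K\equiv0$, then $\tld u=u$ solves the backward problem, and by (U) nothing else
does. Continuous dependence is that of the forward problem. This proves
proposition \ref{pr:zero}.

\section{Transport equations without viscosity}\label{sec:inv}

\subsection{Linear case: proof of theorem \ref{th:invlin}}

The flow $\psi$ is bi-Lipschitz. Along almost every characteristic, the errors
satisfy $\frac{d}{ds}w=-Kw$ and $\frac{d}{ds}\tld w=K'\tld w$, and they agree at
$s=T$. Integrating both equations over $[t,T]$ gives the formula.

\subsection{Nonlinear case: proof of theorem \ref{th:invbg}}

The errors satisfy
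\[
\dt w+u\dx w=-(K+\dx\uo)w,\qquad
\dt\tld w+\tld u\dx\tld w=(K'-\dx\uo)\tld w.
\]
Integrating the first equation along the bi-Lipschitz flow of $u$ proves the second
point. For the first point, multiply the equations by $2w$ and $2\tld w$ and
integrate over the torus. Since $u=w+\uo$ and $\tld u=\tld w+\uo$, we find
\begin{align*}
\frac{d}{dt}\|w\|^2&=-\int(2K+\dx\uo)w^2\le(M-2K)\|w\|^2,\\
\frac{d}{dt}\|\tld w\|^2&=\int(2K'-\dx\uo)\tld w^2\ge(2K'-M)\|\tld w\|^2.
\end{align*}
Gr\"onwall's lemma on $[t,T]$, with $\tld w(T)=w(T)$, gives
\[
\|\tld w(t)\|^2\le e^{\int_t^T(M-2K')}\|w(T)\|^2
\le e^{2\int_t^T(M-K-K')}\|w(t)\|^2.
\]

\section{Conclusion}\label{sec:concl}

A viscous BFN step asks two different parabolic equations to reach the same final
state. If they are linear and differ only by a scalar gain $K(t)$, an integrating
factor turns one into the other, and the error decreases by an explicit factor.
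In the other viscous cases with non-zero gain treated here, suitable data give a
final state that only the forward equation can produce. With a localized gain,
the values of that state on the unobserved interval determine the solution there
for a short time afterwards. With Burgers' equation and a gain $K(t)$, its first
two modes record the gain.

We have not treated viscous equations with an arbitrary gain $K(t,x)$, and we have
not described all the data for which the Burgers step is solvable.

\begin{thebibliography}{99}

\bibitem{Ar} D. G. Aronson. Non-negative solutions of linear parabolic equations.
\emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.

\bibitem{AB1} D. Auroux and J. Blum. Back and forth nudging algorithm for data
assimilation problems. \emph{C. R. Acad. Sci. Paris S\'er. I}, 340:873--878, 2005.

\bibitem{AB2} D. Auroux and J. Blum. A nudging-based data assimilation method: the
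Back and Forth Nudging (BFN) algorithm. \emph{Nonlin. Processes Geophys.},
15:305--319, 2008.

\bibitem{AN} D. Auroux and M. Nodet. The Back and Forth Nudging algorithm for data
assimilation problems: theoretical results on transport equations.
arXiv:0809.4838, 2008. Journal version: \emph{ESAIM Control Optim. Calc. Var.},
18(2):318--342, 2012.

\bibitem{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations
paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.},
50:10--25, 1973.

\bibitem{FTV} A. Farhat, E. S. Titi and C. Victor. A critical note on
back-and-forth data assimilation nudging algorithm. arXiv:2604.20058, 2026.

\bibitem{FS} C. Foias and J.-C. Saut. Linearization and normal form of the
Navier--Stokes equations with potential forces. \emph{Ann. Inst. H. Poincar\'e
Anal. Non Lin\'eaire}, 4:1--47, 1987.

\bibitem{HM} T. L. Hayden and F. J. Massey III. Nonlinear holomorphic semigroups.
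\emph{Pacific J. Math.}, 57(2):423--439, 1975.

\bibitem{He} D. Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}.
Lecture Notes in Mathematics 840, Springer, 1981.

\bibitem{HA} J. Hoke and R. A. Anthes. The initialization of numerical models by a
dynamic initialization technique. \emph{Mon. Weather Rev.}, 104:1551--1556, 1976.

\bibitem{Sh} A. Shirikyan. Global exponential stabilisation for the Burgers
equation with localised control. arXiv:1606.07752, 2016.

\bibitem{TV} E. S. Titi and C. Victor. On the inadequacy of nudging data
assimilation algorithms for non-dissipative systems. arXiv:2411.08273, 2024.

\end{thebibliography}

\end{document}
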